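\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{The}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Rem}{Remark}
\newcommand{\y}{\mathbf{y}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\eop}{\hfill\rule{0.08in}{0.08in}\medskip}

\begin{document}

\title{Global Exponential Stability of a Mean-Field Bike Sharing System When Walking Is No Faster than Riding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The performance of a large bike sharing system is usually read off a fixed point of its mean-field equations. Uniqueness of the fixed point does not justify this practice, because the trajectories may still oscillate. This paper rules out oscillations in the mean-field model of Li, Chen, Fan, Xu and Ma, which has arrival rate $\lambda$, walk rate $\gamma$, bike-riding rate $\mu$, and integer numbers $1\leq C<K$ of bikes and parking positions per station. We assume only $\gamma\leq\max\{\lambda,\mu\}$, which includes the whole range $\gamma\leq\mu$ of that model. Firstly, a Lyapunov function of Fisher information type is used to show that all trajectories converge exponentially fast to one fixed point. Secondly, three fixed points are shown to occur if the bound on $\gamma$ is enlarged by any factor greater than one. Finally, under the same assumption on $\gamma$, the Markov chain of $N$ stations driven by the mean-field rates has bias and mean-square error $O(1/N)$ uniformly in time and in steady state. This gives quantitative forms of asymptotic independence and of the interchange of limits.
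\end{abstract}

\section{Introduction}

A station of a bike sharing system fails its customers when it is empty or full, and the steady-state probability of such problematic stations is a standard measure of service quality. For a large system this probability is computed from a fixed point of the mean-field equations. The computation exchanges the limits $N\rightarrow\infty$ and $t\rightarrow+\infty$. Bena\"{\i}m and Le Boudec \cite{BL} showed that this exchange can fail even if the fixed point is unique, so one has to determine where the trajectories go.

Li et al. \cite{Li} proposed a mean-field model in which a customer may walk on from an empty station, and rides on from a full one. The rental rate then depends on the fraction of empty stations, and the return rate on the fraction of full stations. Their main result \cite[Theorem 5]{Li} states that the fixed point is unique. From it, and from a finite-horizon limit obtained under an additional Assumption of Problematic Stations, they infer the interchange of limits and asymptotic independence. Convergence of the trajectories is taken for granted there, and no rate in $t$ or $N$ is given.

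The related literature falls into three groups. \textbf{The entropy method:} For the basic model, in which the rental rate is constant, Fricker et al. \cite{FGM} found a Lyapunov function that gives convergence of all trajectories. Fricker and Gast \cite{FG} studied several variants and pointed out the difficulty of excluding oscillations. The variant in their Section 3.3 is formally the case $\gamma=\lambda$, $\omega=\infty$ of the equations below, and they indicate how the convergence of its stationary distribution is obtained. Tao and Pender \cite{TP1,TP2} gave central limit theorems, and a Lyapunov function for a model with customer choice. \textbf{The queueing methods:} Fricker and Tibi \cite{FT} proved stationary asymptotic independence for product-form networks. Fayolle and Fricker \cite{FF} obtained exponential convergence for a car sharing model with infinite capacity and constant rental rate. Li and Fan \cite{LF} carried the computational approach of \cite{Li} over to a Markovian environment. \textbf{The error bounds:} Ying \cite{Ying}, Gast \cite{Gast}, and Cohen and Huffman \cite{CH} proved $O(1/N)$ estimates for general mean-field models. These estimates take a globally attracting, exponentially stable fixed point as a hypothesis. To our knowledge, this hypothesis has not been verified for the model of \cite{Li}.

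This paper makes two contributions. The first and main one is Theorem \ref{T:main}: if $\gamma\leq\max\{\lambda,\mu\}$, then any two solutions of the mean-field equations of \cite{Li} satisfy
\[
\|\y(t)-\y'(t)\|\leq Me^{-\kappa t}\|\y(0)-\y'(0)\|,\qquad t\geq0.
\]
This holds for all feasible initial states, all integers $1\leq C<K$ and any maximal number $\omega$ of walks. It covers every parameter value admitted in \cite{Li}, and the Assumption of Problematic Stations is not needed. By Theorem \ref{T:fix}, the condition cannot be relaxed to $\gamma\leq(1+\varepsilon)\max\{\lambda,\mu\}$.

The difficult case is $\lambda<\gamma\leq\mu$. Here the total flow of rentals can fall when more stations have bikes, so the natural comparison argument fails. We use instead the relative entropy between the occupancy distribution and its own shift, which is a discrete analogue of Fisher information. Its derivative consists of a dissipation and two boundary terms, and we construct a function of two variables that absorbs the boundary terms. The use of Fisher information as a Lyapunov function for a nonlinear equation goes back to McKean \cite{McK}, and related computations for linear birth-death processes appear in Caputo et al. \cite{CDP}.

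The second contribution is Theorem \ref{T:N}, which follows from the first by methods in the spirit of \cite{Ying,Gast,CH}. Under the same condition on $\gamma$, it gives $O(1/N)$ bounds for the $N$-station chain of Section 2, uniformly in time. In particular, the steady-state probability of the problematic stations equals its fixed-point value up to $O(1/N)$.

The paper proceeds as follows. Sections 2 and 3 describe the model and its mean-field equations. Section 4 counts the fixed points, and Section 5 proves local stability. Section 6 constructs the Lyapunov function and proves the main theorem. Section 7 treats the system with $N$ stations, and Section 8 lists what remains open.

\section{Model Description}

In this section, we fix the parameters and define the Markov chain of $N$ stations.

\textbf{(1) The parameters:} There are $N\geq2$ identical stations with $K$ parking positions each, and $NC$ bikes, where $C$ and $K$ are integers with $1\leq C<K$. The arrival rate per station is $\lambda>0$, the walk rate is $\gamma>0$, and the bike-riding rate is $\mu>0$. A customer walks at most $\omega\in\{0,1,2,\ldots\}$ times. In \cite{Li} it is also assumed that $\gamma\leq\mu$. We state the condition on $\gamma$ in each result.

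\textbf{(2) The state space:} For a probability vector $\y=(y_0,\ldots,y_K)$, write
\[
x=1-y_0,\qquad m=\sum_{k=1}^Kky_k,\qquad r=C-m.
\]
These are the fraction of nonempty stations, and the numbers of parked and ridden bikes per station. The feasible states form the compact convex set
\[
\Omega=\Big\{\y:\ y_k\geq0,\ \sum_{k=0}^Ky_k=1,\ r\geq0\Big\}.
\]
On $\Omega$ we have $y_K\leq C/K\leq1-1/K$. Throughout, $\|\cdot\|$ is the $\ell^1$ norm.

\textbf{(3) The rates:} Put
\begin{equation}\label{rates}
a=\frac{\mu r}{1-y_K},\qquad b=b(x)=\lambda+\gamma\sum_{j=1}^{\omega}(1-x)^j.
\end{equation}
Let $X_i^{(N)}(t)$ be the number of bikes at Station $i$, and let $\Y^{(N)}(t)\in\Omega$ be the empirical measure of these $N$ numbers. When $\Y^{(N)}(t)=\y$, a station with $l\geq1$ bikes loses one at rate $b$, and a station with $l\leq K-1$ bikes gains one at rate
\begin{equation}\label{ratesN}
a_l^{(N)}=\frac{\mu}{N(1-y_K)}\big[(C-l)^++(N-1)r\big]\mathbf{1}_{\{r>0\}}.
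\end{equation}
Note that $|a_l^{(N)}-a|\leq\mu CK/N$.

\begin{Rem}
These are the rates of \cite[Section 5]{Li}, except for the indicator in (\ref{ratesN}). We add it so that no bike is returned when none is on the road. We take the rates as the definition of the model. They represent repeated attempts through $y_0$ and $y_K$, and do not follow individual walking customers.
\end{Rem}

\section{The Mean-Field Equations}

In this section, we write the limiting equations in terms of tail probabilities and show that they are well posed on all of $\Omega$.

Let $v_k=ay_{k-1}-by_k$ for $1\leq k\leq K$, and $v_0=v_{K+1}=0$. The mean-field equations of \cite{Li} are
\begin{equation}\label{ode}
\dot y_k=F_k(\y):=v_k-v_{k+1},\qquad0\leq k\leq K.
\end{equation}
Let $x_k=\sum_{j\geq k}y_j$, so that $x_0=1$, $x_1=x$ and $x_{K+1}=0$. For a sequence $u=(u_0,\ldots,u_{K+1})$, define
\[
(Tu)_k=a(u_{k-1}-u_k)+b(u_{k+1}-u_k),\qquad1\leq k\leq K.
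\]
Then (\ref{ode}) gives
\begin{equation}\label{tail}
\dot x_k=v_k=(Tx_{\bullet})_k,\qquad\dot r=g(x)-\mu r,
\end{equation}
where $x_\bullet=(x_0,\ldots,x_{K+1})$ and
\[
g(x)=xb(x)=\lambda x+\gamma\big[(1-x)-(1-x)^{\omega+1}\big]
\]
is the flow of rentals per station. The function $g$ is concave on $[0,1]$ and positive on $(0,1]$, and
\begin{equation}\label{gprime}
g'(x)=\lambda-\gamma+\gamma(\omega+1)(1-x)^\omega\geq\lambda-\gamma.
\end{equation}

\begin{Lem}\label{L:flow}
For each $\y\in\Omega$, Equation (\ref{ode}) has a unique solution $\Phi_t(\y)$, $t\geq0$, starting at $\y$. It stays in $\Omega$. For $t>0$ it satisfies $r>0$ and $y_k>0$ for all $k$.
\end{Lem}

\textbf{Proof:} Since $y_K\leq1-1/K$ on $\Omega$, the field $F$ is smooth near $\Omega$. It preserves $\sum_ky_k$. At a point of $\Omega$ we have $\dot y_k\geq0$ if $y_k=0$, and $\dot r\geq0$ if $r=0$. Hence the polytope $\Omega$ is forward invariant. By (\ref{tail}),
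\[
r(t)=e^{-\mu t}r(0)+\int_0^te^{-\mu(t-u)}g(x(u))\,du.
\]
If $r(0)=0$, then $m(0)=C$ and so $x(0)>0$. Thus $r(t)>0$ for $t>0$ in all cases. Now (\ref{ode}) is the forward equation of a birth-death process whose rates are positive for $t>0$, so all $y_k(t)$ are positive. \eop

\section{The Fixed Point}

In this section, we give a condition for uniqueness of the fixed point, and show that uniqueness can fail just beyond it. As in \cite{FG}, we first reduce the problem to one scalar equation.

By Lemma \ref{L:flow} and (\ref{tail}), a fixed point $\p\in\Omega$ satisfies $p_k=p_0\rho^k$ with $\rho=a/b>0$, and $\mu r=g(x)$. Conversely, a probability vector with $p_k=p_0\rho^k$ satisfies $x=\rho(1-p_K)$. If also $\mu r=g(x)$, then it lies in $\Omega$ and $a=b\rho$, so it is a fixed point.

As $\rho$ increases from $0$ to $\infty$, $x$ increases from $0$ to $1$, and we use $x$ as the parameter. The function
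\[
L(x)=\frac mx=\frac{\sum_{k=1}^Kk\rho^k}{\sum_{k=1}^K\rho^k}
\]
increases strictly from $1$ to $K$, because its derivative in $\log\rho$ is a positive variance. The fixed points thus correspond to the roots in $(0,1)$ of
\begin{equation}\label{scalar}
G(x):=xL(x)+g(x)/\mu=C.
\end{equation}

\begin{The}\label{T:fix}
(1) A fixed point always exists. It is unique if $\gamma\leq\max\{\lambda+\mu,C\mu\}$.

(2) Suppose that $C\geq2$ and $\lambda<(C-1)\mu$. There is $\varepsilon>0$ such that, for each $\gamma\in(C\mu,C\mu+\varepsilon)$ and all sufficiently large $\omega$, there are at least three fixed points.
\end{The}

\textbf{Proof:} (1) Existence follows from $G(0+)=0$ and $G(1-)=K+\lambda/\mu>C$. If $\gamma\leq\lambda+\mu$, then
\[
G(x)=[x+g(x)/\mu]+x[L(x)-1]
\]
is strictly increasing by (\ref{gprime}). If $\gamma\leq C\mu$, rewrite (\ref{scalar}) as
\[
\mu L(x)+\lambda-\gamma=\frac{C\mu-\gamma+\gamma(1-x)^{\omega+1}}{x}.
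\]
The left side is strictly increasing and the right side is decreasing.

(2) As $\omega\rightarrow\infty$, $G(x)$ tends to
\[
G_\infty(x)=\frac\gamma\mu+x\Big[L(x)-\frac{\gamma-\lambda}\mu\Big],\qquad0<x<1.
\]
For $\gamma=C\mu$ we have $(\gamma-\lambda)/\mu>1=L(0+)$, so $G_\infty(x'')<C$ for some $x''$. This persists for $\gamma$ slightly larger than $C\mu$. For such $\gamma$ we have $G_\infty(0+)>C$, so $G_\infty(x')>C$ for some $x'<x''$. For large $\omega$, the signs of $G-C$ at $0+$, $x'$, $x''$ and $1-$ therefore alternate. \eop

\begin{Rem}\label{R:sharp}
(1) Take $\mu=1$, $\lambda=C-2$ and $C$ large in part (2). This shows that, for every $\varepsilon>0$, three fixed points occur for some parameters with $\gamma\leq(1+\varepsilon)\max\{\lambda,\mu\}$.

(2) These examples have $\gamma>\mu$, so they do not contradict the statement of \cite[Theorem 5]{Li}. However, the argument given there solves each balance equation with the other coordinates held fixed, and never uses $\gamma\leq\mu$. The examples show that a restriction on $\gamma$ must enter the proof, and we do not rely on that argument.
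\end{Rem}

\section{Linear Analysis}

In this section, we write a linear equation for the deviation from a fixed point. It gives local stability, and also global convergence when $g$ is nondecreasing. The latter is an instance of the familiar $\ell^1$ argument for cooperative systems with a first integral; compare Mierczy\'nski \cite{Mie}.

Let $\p$ be a fixed point, and mark the values at $\p$ by a star. Put
\[
\nu_k=\frac{y_{k-1}}{1-y_K}\quad(1\leq k\leq K),\qquad d_k=x_k-x_k^*,\qquad d_\circ=r-r^*.
\]
Then $\sum_k\nu_k=1$, $d_0=d_{K+1}=0$ and $d_\circ+\sum_{k=1}^Kd_k=0$. Let $q=(g(x)-g(x^*))/(x-x^*)$, with $q=g'(x^*)$ if $x=x^*$. We have
\[
(Tx_\bullet^*)_k=\nu_k^*[a(1-p_K)-bx^*],
\]
where $a(1-p_K)=g(x^*)+\mu d_\circ+ad_K$ and $bx^*=g(x)-bd_1$. Hence (\ref{tail}) becomes
\begin{equation}\label{dev}
\dot d_k=(Td)_k+\nu_k^*\big[\mu d_\circ+ad_K+(b-q)d_1\big],\qquad\dot d_\circ=qd_1-\mu d_\circ.
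\end{equation}
This equation is exact. The linearization at $\p$ is obtained by freezing $a$, $b$ and $q$ at their values at $\p$. Since $b(\cdot)$ is nonincreasing, $b-q=x^*(b^*-b)/(x-x^*)\geq0$, and by continuity $b\geq q$ also at $x=x^*$. Let $E_0$ be the space of vectors in $\mathbb{R}^{K+1}$ whose coordinates sum to zero.

\begin{Lem}\label{L:lin}
(1) If $\gamma\leq\lambda$ or $\omega=0$, then $\Phi_t(\y)\rightarrow\p$ for every $\y\in\Omega$.

(2) If $\gamma\leq\lambda+\mu$, then all eigenvalues of $DF(\p)$ on $E_0$ have negative real parts.
\end{Lem}

\textbf{Proof:} (1) Here $q\geq0$ by (\ref{gprime}). Thus (\ref{dev}) is the forward equation of a time-inhomogeneous Markov chain on $\{\circ,1,\ldots,K\}$ with the following jumps. Within $\{1,\ldots,K\}$ it moves up at rate $a$ and down at rate $b$. It moves from $1$ to $\circ$ at rate $q$. From $\circ$, $K$ and $1$ it moves to a state drawn from $\nu^*$ at rates $\mu$, $a$ and $b-q$, respectively.

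All rates are bounded, and State $1$ can be reached from any state through jumps of rate at least $\min\{\lambda,\mu\nu_1^*\}$. So there is $\varepsilon>0$ such that, from any state and any starting time, the chain is in State $1$ one time unit later with probability at least $\varepsilon$. By Doeblin's argument, the $\ell^1$ norm of the zero-sum vector $(d_\circ,d_1,\ldots,d_K)$ shrinks by the factor $1-\varepsilon$ in each time unit.

(2) All coefficients are now taken at $\p$, and we omit the stars. If $q\geq0$, the argument of (1) applies to the linearization. Otherwise $-\mu\leq q<0$ by (\ref{gprime}). Suppose that $(d_1,\ldots,d_K)$ is a complex eigenvector whose eigenvalue $z$ has $\mathrm{Re}\,z\geq0$. Put $\zeta_k=d_k/\nu_k$ and $S=\sum_{k=1}^Kd_k=-d_\circ$. The last equation in (\ref{dev}) gives $(z+\mu)S=-qd_1$, so
\begin{equation}\label{Sbound}
|S|\leq|d_1|=\nu_1|\zeta_1|.
\end{equation}
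Multiply the $k$th equation by $\overline{\zeta_k-S}$ and sum over $k$. The term in square brackets drops out because $\sum_k\nu_k(\zeta_k-S)=0$. Using $a\nu_k=b\nu_{k+1}$, we obtain
\[
z\sum_{k=1}^K\nu_k|\zeta_k-S|^2=-\sum_{k=1}^{K-1}a\nu_k|\zeta_{k+1}-\zeta_k|^2-b\nu_1\zeta_1\overline{(\zeta_1-S)}-a\nu_K\zeta_K\overline{(\zeta_K-S)}.
\]
By (\ref{Sbound}),
\[
\mathrm{Re}\,\zeta_1\overline{(\zeta_1-S)}\geq(1-\nu_1)|\zeta_1|^2,\qquad
\mathrm{Re}\,\zeta_K\overline{(\zeta_K-S)}\geq-\tfrac14|S|^2\geq-\tfrac14\nu_1^2|\zeta_1|^2.
\]
Since $a\nu_1=b\nu_2\leq b(1-\nu_1)$, taking real parts gives
\[
0\leq-\sum_{k=1}^{K-1}a\nu_k|\zeta_{k+1}-\zeta_k|^2-\tfrac34b\nu_1(1-\nu_1)|\zeta_1|^2.
\]
Thus $\zeta=0$, a contradiction. \eop

\section{Nonlinear Analysis and Global Stability}

In this section, we treat the case in which $g$ is not monotone, and then prove the main theorem. In Subsections 6.1 to 6.3 we assume that $\lambda<\gamma\leq\mu$ and $\omega\geq1$, and we choose the time unit so that $\mu=1$. Then $g$ is strictly concave, it attains its maximum at a point $x^\circ\in(0,1)$, and
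\begin{equation}\label{gfacts}
-g'(x)\leq1-\lambda,\qquad g(x)\leq1-(1-\lambda)x\leq1.
\end{equation}

Fix a nonempty compact set $\Lambda\subset\Omega$ with $\Phi_t(\Lambda)=\Lambda$ for all $t\geq0$. By Lemma \ref{L:flow}, the quantities $r$, $a$ and $y_0,\ldots,y_K$ are positive on $\Lambda$. Our aim is to show that $\Lambda$ contains a fixed point.

\subsection{Bounds on the problematic stations}

Let $\bar g\in(0,1]$ be the maximum of $g(x)$ over $\Lambda$.

\begin{Lem}\label{L:bounds}
At every point of $\Lambda$,
\[
r\leq\bar g,\qquad y_0\leq\frac{1+r}{1+C},\qquad y_K\leq\frac{1+\bar g-r}{2+\bar g}\leq\frac23.
\]
\end{Lem}

\textbf{Proof:} Through each point of $\Lambda$ passes a trajectory that stays in $\Lambda$ in both time directions. Hence a smooth function has zero time derivative at a point where it attains its maximum over $\Lambda$. Applied to $r$, this gives $\max_\Lambda r\leq\bar g$ by (\ref{tail}).

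We next show that, for a constant $m_0$,
\begin{equation}\label{mrl}
m\leq m_0\text{ on }\Lambda\quad\Longrightarrow\quad m\leq(1+m_0)x\text{ on }\Lambda.
\end{equation}
For $0\leq k\leq K+1$, let $z_k=\sum_{j\geq k}x_j$ and $u_k=z_k-(1+m_0)x_k$. For $1\leq k\leq K$,
\[
\dot z_k=a(x_{k-1}-x_K)-bx_k=(Tz)_k-ax_K,
\]
so $\dot u_k\leq(Tu)_k$. Also $u_0=m-m_0\leq0$ and $u_{K+1}=0$. Suppose that the maximum of $u_k(\y)$ over all $k$ and all $\y\in\Lambda$ is positive. At a maximizing point, take the largest maximizing index $k$. Then $1\leq k\leq K$ and
\[
0=\dot u_k\leq b(u_{k+1}-u_k)<0,
\]
which is impossible. Hence $u_1\leq0$, which is (\ref{mrl}). The choice $m_0=C$ gives the bound on $y_0$.

The proof of (\ref{mrl}) used only the form (\ref{ode}) and the positivity of $a$ and $b$. So it applies to the reversed vector $(y_K,\ldots,y_0)$, with $a$ and $b$ exchanged. The mean of that vector is $K-C+r\leq K-C+\bar g$. Therefore
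\[
K-C+r\leq(1+K-C+\bar g)(1-y_K).
\]
Since $K-C\geq1$ and $\bar g\leq1$, the bounds on $y_K$ follow. \eop

\subsection{A discrete Fisher information}

On $\Lambda$ we write $g$ for $g(x)$ and define, for $1\leq k\leq K$,
\[
R_k=\frac{y_k}{y_{k-1}},\qquad R=\frac x{1-y_K},\qquad\sigma_k=\frac{R_k}R,\qquad s=\frac rg.
\]
Thus $s$ is the ratio of the flow of returns to the flow of rentals. We have $\sum_k\nu_k\sigma_k=1$, and Lemma \ref{L:bounds} gives $R\leq3x$. Equation (\ref{tail}) reads
\begin{equation}\label{flux}
v_k=g\nu_k(s-\sigma_k),\qquad\dot r=-g\,(s-1).
\end{equation}
With $\ell(t)=t-1-\log t\geq0$, let
\[
H=\sum_{k=1}^Ky_k\log\sigma_k,\qquad
D=\sum_{k=1}^{K-1}\Big[ay_k\,\ell\Big(\frac{R_{k+1}}{R_k}\Big)+by_{k+1}\,\ell\Big(\frac{R_k}{R_{k+1}}\Big)\Big].
\]
The ratio $H/x$ is the relative entropy of $(y_1,\ldots,y_K)/x$ with respect to $\nu$. We have $D\geq0$, with equality only if all $\sigma_k$ equal $1$.

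\begin{Lem}\label{L:H}
Let $U(x,r)$ be continuously differentiable, with partial derivatives $U_x$ and $U_r$. Along a trajectory in $\Lambda$,
\begin{equation}\label{HU}
\frac d{dt}(H+U)=-D+g\,\Gamma_U,\qquad\Gamma_U=\nu_1B_e+B_f-(s-1)U_r,
\end{equation}
where
\[
B_e=(s-\sigma_1)(\log\sigma_1+U_x),\qquad B_f=\nu_KR(s-\sigma_K)(\sigma_K-1).
\]
Moreover,
\begin{equation}\label{Bf}
B_f\leq\frac34\nu_Kx(s-1)^2\qquad\text{and}\qquad B_f\leq\frac{y_K}{1-y_K}(\sqrt s-1)^2.
\end{equation}
\end{Lem}

\textbf{Proof:} Write $H=I-x\log R$ with $I=\sum_{k=1}^Ky_k\log R_k$. By (\ref{ode}) and summation by parts,
\begin{align*}
\dot I&=\sum_{k=1}^K\big[(v_k-v_{k+1})(\log R_k+1)-R_k(v_{k-1}-v_k)\big]\\
&=v_1(\log R_1+1)+v_KR_K+\sum_{k=1}^{K-1}\Big[v_{k+1}\log\frac{R_{k+1}}{R_k}+v_k(R_k-R_{k+1})\Big].
\end{align*}
Substituting $v_{k+1}=y_k(a-bR_{k+1})$ and $v_k=y_k(a/R_k-b)$ shows that the last sum equals $-D$. The derivative of $x\log R$ is $v_1(\log R+1)+v_KR$. Hence
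\[
\dot H=-D+v_1\log\sigma_1+v_KR(\sigma_K-1).
\]
Adding $\dot U=v_1U_x+\dot rU_r$ and using (\ref{flux}) gives (\ref{HU}).

The first bound in (\ref{Bf}) follows from $(s-\sigma)(\sigma-1)\leq(s-1)^2/4$ and $R\leq3x$. The second follows from $\nu_KR\sigma_K=y_K/(1-y_K)$ and
\[
\frac{(s-\sigma)(\sigma-1)}\sigma=s+1-\sigma-\frac s\sigma\leq(\sqrt s-1)^2,\qquad\sigma>0.
\]
\eop

\subsection{The Lyapunov function}

We now choose the correction $U$. The increasing and decreasing parts of $g$ need different choices. Let $h$ be the inverse of the restriction of $g$ to $[0,x^\circ]$. For $0<x\leq1$ and $0<r\leq g(x^\circ)$, with $s=r/g(x)$, define
\[
W_1=\int_{h(r)}^x\log\frac{g(z)}r\,dz,\qquad W_2=g(x)(s-1-\log s),\qquad W_3=g(x)(s\log s-s+1).
\]
Their partial derivatives are
\[
\begin{array}{c|ccc}
U&W_1&W_2&W_3\\\hline
U_x&-\log s&-g'(x)\log s&-g'(x)(s-1)\\
U_r&(h(r)-x)/r&1-1/s&\log s
\end{array}
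\]
These expressions are continuous up to $r=g(x^\circ)$, so the three functions are continuously differentiable on the whole domain. Put
\[
W=\begin{cases}
W_1,&s\geq1,\ x\leq x^\circ,\\
\min\{W_1,W_2\},&s\leq1,\\
W_3,&s\geq1,\ x\geq x^\circ.
\end{cases}
\]
The three regions are relatively closed. They overlap only where $s=1$, since $s\leq1$ at $x=x^\circ$. If $s\leq1$, then $h(r)\leq x$ and $g\geq r$ on $[h(r),x]$ by concavity, so $W_1\geq0$. It follows that each of the three formulas vanishes on the part of its region where $s=1$. Hence $W$ is well defined and continuous.

\begin{Lem}\label{L:sign}
At a point of $\Lambda$ with $s\neq1$, let $U$ be the function $W_i$ that defines $W$ there (either one if the minimum is a tie). Then $\Gamma_U<0$.
\end{Lem}

\textbf{Proof:} \textbf{Case one: $U=W_1$.} Either $s<1$, or $s>1$ and $x\leq x^\circ$. In both situations $h(r)-x$ has the sign of $s-1$. Now $h(r)=r/b(h(r))$, $sx=r/b(x)$, and $b(\cdot)$ is decreasing. So $h(r)-sx$ has the same sign. Since $r\leq1$,
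\[
(s-1)U_r=\frac{(s-1)(h(r)-sx)+x(s-1)^2}r\geq x(s-1)^2.
\]
Also $B_e=(s-\sigma_1)\log(\sigma_1/s)\leq0$. The first bound in (\ref{Bf}) gives $\Gamma_U\leq-x(s-1)^2/4<0$.

\textbf{Case two: $U=W_2$.} Here $s<1$ and $W_2\leq W_1$. If $g'(x)>1$, then $g'>1$ on $[h(r),x]$ by concavity, and
\[
W_1<\int_{h(r)}^xg'(z)\log\frac{g(z)}r\,dz=\int_r^{g(x)}\log\frac ur\,du=W_2,
\]
a contradiction. Together with (\ref{gfacts}) this gives $|g'(x)|\leq1$, so $s\leq s^{g'(x)}\leq1/s$. We have
\[
B_e=(\sigma_1-s)\log\frac{s^{g'(x)}}{\sigma_1}.
\]
If $\sigma_1\leq s$, then $B_e\leq0$. If $\sigma_1>s$, then
\[
B_e\leq(\sigma_1-s)\Big(\frac1{s\sigma_1}-1\Big)=s+\frac1s-\sigma_1-\frac1{\sigma_1}\leq\frac{(s-1)^2}s.
\]
Since $K\geq2$, we have $\nu_1+\nu_K\leq1$. By the first bound in (\ref{Bf}) and $x\leq1<1/s$,
\[
\Gamma_U\leq\frac{(s-1)^2}s\Big(\nu_1+\frac34\nu_K-1\Big)<0.
\]

\textbf{Case three: $U=W_3$.} Here $s>1$, and $\theta:=-g'(x)$ lies in $[0,1-\lambda]$. If $\sigma_1\geq s$, then $B_e\leq0$. Otherwise
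\[
B_e\leq(s-\sigma_1)\big(\sigma_1-1+\theta(s-1)\big)\leq\tfrac14(1+\theta)^2(s-1)^2.
\]
For $s>1$ we have $s-1<s\log s$ and $(\sqrt s-1)^2\leq\frac14(s-1)\log s$. The latter is the inequality $\log t\geq2(t-1)/(t+1)$ at $t=\sqrt s$. With the second bound in (\ref{Bf}), these give
\[
\Gamma_U<\Big(\frac{A+y_K/4}{1-y_K}-1\Big)(s-1)\log s,\qquad A:=\tfrac14(1+\theta)^2sy_0.
\]
It remains to prove that
\begin{equation}\label{key}
A+\tfrac54y_K\leq1.
\end{equation}

Choose $\hat\y\in\Lambda$ such that $\hat x=1-\hat y_0$ satisfies $g(\hat x)=\bar g$. Since $\bar g\geq r>g(x)$ and $g$ decreases on $[x,1]$, we have $\hat x<x$. Concavity and $g(1)>0$ give $g(x)\geq\theta y_0$ and $g(x)\geq\bar gy_0/\hat y_0$. Hence
\begin{equation}\label{conc}
\theta sy_0\leq r,\qquad sy_0\leq\frac r{\bar g}\,\hat y_0\leq1.
\end{equation}

Suppose first that $C=1$. Then $r=1-m\leq1-2y_K$. By $(1+\theta)^2\leq1+3\theta$ and (\ref{conc}),
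\[
A\leq\tfrac14+\tfrac34r\leq1-\tfrac32y_K,
\]
which proves (\ref{key}).

Suppose now that $C\geq2$, and put $\hat A=\frac14(1+\theta)^2\hat y_0$. By (\ref{conc}) and Lemma \ref{L:bounds},
\[
A+\frac54y_K\leq\frac r{\bar g}\,\hat A+\frac54\cdot\frac{1+\bar g-r}{2+\bar g}.
\]
For fixed $\hat A$ and $\bar g$, the right side is affine in $r\in[0,\bar g]$, and it is at most $5/6$ at $r=0$. So it suffices to check the endpoint $r=\bar g$, that is,
\begin{equation}\label{end}
\hat A+\frac5{4(2+\bar g)}\leq1.
\end{equation}
Lemma \ref{L:bounds} gives $\hat A\leq\hat y_0\leq(1+\bar g)/3$. The convex function
\[
t\mapsto\frac{1+t}3+\frac5{4(2+t)}
\]
equals $23/24$ at $t=0$ and $1$ at $t=1/2$. This proves (\ref{end}) for $\bar g\leq1/2$.

For $\bar g>1/2$, the second term in (\ref{end}) is less than $1/2$. By (\ref{gfacts}), $\bar g\leq1-\theta(1-\hat y_0)$. Combined with $3\hat y_0\leq1+\bar g$, this gives $\hat y_0\leq(2-\theta)/(3-\theta)$. Therefore
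\[
\hat A\leq\frac{1+\theta}2\cdot\frac{2-\theta}{3-\theta}=\frac12-\frac{(1-\theta)^2}{2(3-\theta)}\leq\frac12,
\]
and (\ref{end}) holds again. \eop

\begin{Lem}\label{L:inv}
The set $\Lambda$ contains a fixed point.
\end{Lem}

\textbf{Proof:} Consider a trajectory in $\Lambda$. As a function of time, $W$ is continuous and always equals one of the continuously differentiable functions $W_1$, $W_2$, $W_3$. Each of its Dini derivatives is therefore the derivative of some $W_i$, so $W$ is locally Lipschitz. Moreover, $\dot W=\dot W_i$ almost everywhere on the set of times at which $W=W_i$.

Where $s=1$ we have $W=W_2$, and the gradient of $W_2$ vanishes, so
\[
\Gamma_{W_2}=\nu_1(1-\sigma_1)\log\sigma_1-\nu_KR(\sigma_K-1)^2\leq0.
\]
Together with Lemmas \ref{L:H} and \ref{L:sign}, this shows that $\frac d{dt}(H+W)\leq-D$ almost everywhere, with strict inequality at almost every time at which $s\neq1$.

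Start the trajectory at a minimum point of the continuous function $H+W$ on $\Lambda$. Then $H+W$ is constant along it. Hence $D=0$ and $s=1$ almost everywhere, and by continuity everywhere. So all $\sigma_k$ equal $1$, and all $v_k$ vanish by (\ref{flux}). \eop

\subsection{Global exponential stability}

We return to general parameters and prove the main result.

\begin{The}\label{T:main}
Let $1\leq C<K$ and $\omega\geq0$ be integers, and let $\lambda,\gamma,\mu>0$ satisfy
\[
\gamma\leq\max\{\lambda,\mu\}.
\]
Then (\ref{ode}) has a unique fixed point $\p\in\Omega$, and there are constants $M,\kappa>0$, depending only on these parameters, such that
\begin{equation}\label{contr}
\|\Phi_t(\y)-\Phi_t(\y')\|\leq Me^{-\kappa t}\|\y-\y'\|,\qquad\y,\y'\in\Omega,\ t\geq0.
\end{equation}
In particular, $\|\Phi_t(\y)-\p\|\leq2Me^{-\kappa t}$ for all $\y\in\Omega$.
\end{The}

\textbf{Proof:} The fixed point is unique by Theorem \ref{T:fix}.

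\textbf{Step one: Local contraction.} By Lemma \ref{L:lin}(2), there are $\kappa>0$ and an inner product on $E_0$, with norm $|\cdot|_*$, such that $\langle DF(\p)u,u\rangle_*\leq-2\kappa|u|_*^2$. For small $\delta>0$, the convex set $\mathcal B=\{\y\in\Omega:|\y-\p|_*<\delta\}$ then satisfies
\begin{equation}\label{diss}
\langle DF(\y)u,u\rangle_*\leq-\kappa|u|_*^2,\qquad\y\in\mathcal B,\ u\in E_0.
\end{equation}
Hence $\mathcal B$ is forward invariant, and $\Phi_t$ contracts distances in $\mathcal B$ by the factor $e^{-\kappa t}$ in this norm.

\textbf{Step two: Every trajectory enters $\mathcal B$.} If $\gamma\leq\lambda$ or $\omega=0$, this follows from Lemma \ref{L:lin}(1). Otherwise $\lambda<\gamma\leq\mu$ and $\omega\geq1$. The set $\Lambda$ of limit points of a trajectory as $t\rightarrow+\infty$ is nonempty and compact, and $\Phi_t(\Lambda)=\Lambda$. By Lemma \ref{L:inv} it contains $\p$, so the trajectory enters $\mathcal B$.

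\textbf{Step three: Uniformity.} The sets $\Phi_t^{-1}(\mathcal B)$ are open in $\Omega$, increase with $t$, and cover $\Omega$. By compactness, $\Phi_{t_0}(\Omega)\subset\mathcal B$ for some $t_0$. Gronwall's inequality on $[0,t_0]$ and Step one on $[t_0,\infty)$ give (\ref{contr}). \eop

\section{The Uniform Limit and Asymptotic Independence}

In this section, we transfer Theorem \ref{T:main} to the chain with $N$ stations. General results of this kind are given in \cite{Ying,Gast,CH}. We include a direct proof, because our rates depend on $N$ and are defined only on $\Omega$.

\begin{The}\label{T:N}
Under the assumptions of Theorem \ref{T:main}, there is a constant $c$, independent of $N$, $n$, $t$ and the initial state, with the following properties.

(1) Let $\Y^{(N)}(0)$ be deterministic and $\y(t)=\Phi_t(\Y^{(N)}(0))$. For all $t\geq0$,
\[
E\|\Y^{(N)}(t)-\y(t)\|^2\leq\frac cN,\qquad\|E\Y^{(N)}(t)-\y(t)\|\leq\frac cN.
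\]

(2) If in addition the stations are exchangeable at time $0$, then for $1\leq n\leq N$ and $t\geq0$ the law of $(X_1^{(N)}(t),\ldots,X_n^{(N)}(t))$ is within $cn^2/N$ of $\y(t)^{\otimes n}$ in total variation.

(3) The chain has a unique stationary distribution. Under it, the bounds in (1) and (2) hold with $\p$ in place of $\y(t)$. Moreover, $E\|\Y^{(N)}-\p\|^2\geq1/(cN)$ for all large $N$.
\end{The}

\textbf{Proof:} We omit the superscript $(N)$. All implied constants depend only on the parameters.

(1) The drift of $\Y$ is a function $F_N(\Y)$ with $F_N=F+O(1/N)$ uniformly on $\Omega$. The jumps have size $2/N$ and total rate $O(N)$. So the martingale part of $\Y$ over a time interval of fixed length has second moment $O(1/N)$. Fix $t_1>0$ with $Me^{-\kappa t_1}\leq1/2$. The inequalities of Doob and Gronwall give
\[
E\|\Y(t+u)-\Phi_u(\Y(t))\|^2=O(1/N),\qquad t\geq0,\ 0\leq u\leq t_1.
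\]
Let $\Delta(t)=(E\|\Y(t)-\y(t)\|^2)^{1/2}$. By (\ref{contr}),
\[
\Delta(t+u)\leq Me^{-\kappa u}\Delta(t)+O(N^{-1/2}),\qquad0\leq u\leq t_1.
\]
Iterating with $u=t_1$ from $\Delta(0)=0$ gives $\Delta=O(N^{-1/2})$ at all multiples of $t_1$, and then at all times.

Next let $\beta(t)=E\Y(t)-\y(t)\in E_0$. By Taylor's formula on the convex set $\Omega$ and the bound on $\Delta$,
\[
\dot\beta=EF_N(\Y(t))-F(\y(t))=DF(\y(t))\beta+O(1/N).
\]
Gronwall's inequality gives $\beta=O(1/N)$ on $[0,t_0]$. For $t\geq t_0$ we have $\y(t)\in\mathcal B$, and (\ref{diss}) gives
\[
\frac d{dt}|\beta|_*^2\leq-2\kappa|\beta|_*^2+O(1/N)\,|\beta|_*.
\]
Hence $\beta=O(1/N)$ at all times.

(2) Exchangeability is preserved in time. Given $\Y(t)$, the first $n$ stations are therefore a sample without replacement. Its law is within $n(n-1)/(2N)$ of $\Y(t)^{\otimes n}$ in total variation. For an event $\mathcal E\subset\{0,\ldots,K\}^n$, let $f(\y)=\y^{\otimes n}(\mathcal E)$. On $\Omega$, the first and second derivatives of $f$ are bounded by $n$ and $n^2$ with respect to the $\ell^1$ norm. Thus
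\[
|Ef(\Y(t))-f(\y(t))|\leq n\|\beta(t)\|+\tfrac12n^2\Delta(t)^2=O(n^2/N).
\]

(3) The chain is finite, and the state in which all stations are empty is accessible from every state. Hence the stationary distribution is unique, and the chain converges to it from any initial law. Letting $t\rightarrow+\infty$ in (1) and (2) and using Theorem \ref{T:main} gives the upper bounds.

For the lower bound, let $Q(\y)$ be the total jump rate. Since $Kx+r\geq C$,
\[
Q(\y)\geq N(\lambda x+\mu r/2)\geq c_0N
\]
for some $c_0>0$. Apply the generator to the squared Euclidean distance from $\Y$ to $\p$, and take the stationary expectation. This gives
\[
\frac{c_0}N\leq\frac{EQ(\Y)}{N^2}=-E\langle\Y-\p,F_N(\Y)\rangle.
\]
As $F(\p)=0$ and $F$ is Lipschitz, the right side is $O(E\|\Y-\p\|^2+N^{-2})$. The lower bound follows. \eop

\begin{Rem}
Under the same assumptions, conditioning on the initial state shows that for any initial distribution
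\[
\|E\Y^{(N)}(t)-\p\|\leq\frac cN+2Me^{-\kappa t}.
\]
So the limits $N\rightarrow\infty$ and $t\rightarrow+\infty$ may be taken in either order, or jointly. In steady state, a tagged station is problematic with probability $p_0+p_K+O(1/N)$. The vector $\p$ can be found by bisection in (\ref{scalar}), since $G$ is increasing in this range.
\end{Rem}

\section{Concluding Remarks}

We have shown that the mean-field equations of \cite{Li} are globally exponentially stable whenever $\gamma\leq\max\{\lambda,\mu\}$, and in particular whenever walking is no faster than riding. By Remark \ref{R:sharp}, this bound on $\gamma$ cannot be enlarged by a constant factor. Under the same condition, the fixed point describes the steady state of the $N$-station chain with bias $O(1/N)$ and with mean-square error of exact order $1/N$. The following questions are not settled here:

\begin{itemize}
\item global stability for $\max\{\lambda,\mu\}<\gamma\leq\max\{\lambda+\mu,C\mu\}$, where the fixed point is still unique;

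\item the dependence on $K$ and $\omega$ of the constants $M$, $\kappa$ and $c$, which our proof does not make explicit;

\item a non-integer number $C$ of bikes per station, since Section 6 uses $C\leq K-1$ and either $C=1$ or $C\geq2$; and

\item the finer model in which the walking customers are part of the state.
\end{itemize}

\end{document}
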